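\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Fast Asymptotic Subspace Consensus in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
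F\"ugger and Nowak showed that $n$ processes with inputs in $\IR^d$ can converge onto a common affine subspace of dimension $k-1<d$ if and only if the oblivious message adversary is $k$-rooted. They bounded the convergence time only for $k=d$, by a quantity exponential in~$d$.

For all $k\le d$ and $n>k$, we give an algorithm that, in every $k$-rooted adversary, brings the outputs within $\eps$ times the initial diameter of a $(k-1)$-dimensional subspace in $O(k(n-k)\log(2/\eps))$ rounds, independently of~$d$. It uses identifiers and knowledge of $n$ and~$k$. For $k=d$, the volume of the convex hull contracts at an asymptotic rate of at most $e^{-1/(8(n-d))}$ per round. If all $d$-rooted graphs may occur, no deterministic algorithm that stays in the initial convex hull has a rate below $3^{-1/(n-d)}$.

In $k$-broadcastable adversaries, $O(k\min\{k,\log^2 n\}\log(2/\eps))$ rounds suffice. For $\eps\le 1/(36k)$ we prove a worst-case lower bound of $\Omega(k\log(1/\eps))$ for the same class of algorithms. Every averaging algorithm with minimum broadcasting weight $\alpha$ needs only $O((k/\alpha)\log(2/\eps))$ rounds.
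\end{abstract}

\section{Introduction}

Processes that communicate over unreliable links often have to align continuous data, such as clock readings or positions. In asymptotic consensus, each of $n$ processes starts with a vector in $\IR^d$, and all outputs must approach one point of the convex hull of these vectors. We study a relaxation of this problem in synchronous rounds, where an oblivious message adversary picks the communication graph of each round from a fixed set.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} proved that asymptotic consensus is solvable if and only if all graphs in this set are rooted. They later obtained convergence times linear in $n$ by combining relaying with the midpoint rule~\cite{CFN16}, and F\"ugger, Nowak, and Schwarz~\cite{FNS21} gave matching lower bounds. Rates that do not depend on $d$ are due to F\"ugger and Nowak~\cite{FN18}. Melnyk~\cite{Mel26} and Aab, Melnyk, and Schmid~\cite{AMS26} improved these rates using smallest enclosing balls.

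When several parts of the network may be cut off from each other, only weaker forms of agreement remain. Herlihy, Rajsbaum, Raynal, and Stainer~\cite{HRRS17} studied an iterated model in which a bounded number of processes may run solo, together with a task that asks all outputs to be close to the convex hull of a bounded number of them. For oblivious message adversaries, F\"ugger and Nowak~\cite{FN26} introduced \emph{asymptotic subspace consensus}. Their main theorem says that convergence onto an affine subspace of dimension $k-1<d$ is achievable exactly in $k$-rooted adversaries.

Their proof uses compactness and gives no rate. In the special case $k=d$, a separate argument shows that averaging with minimum broadcasting weight $\alpha$ reduces the volume of the convex hull from $V$ to $\eps$ within $\alpha^{-d}\log(V/\eps)$ rounds of a $d$-broadcastable adversary. Through a reduction by El-Hayek, Henzinger, and Schmid~\cite{EHS23}, this gives $O(n^{d+1}\log(V/\eps))$ rounds in $d$-rooted adversaries. F\"ugger and Nowak leave the speed for general $k$ open. They also hypothesize that variants of the midpoint algorithm are faster, and conjecture that the dependency on $d$ can be removed.

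In this work we make their characterization quantitative for every $k$ and address these three questions.

\paragraph*{Results and outline}

Let $k\le d$ and $n>k$. We count the rounds until all outputs are within $\eps$ times the initial diameter of some $(k-1)$-dimensional affine subspace, which may depend on~$\eps$. Each algorithm in Table~\ref{tab:results} achieves this in $T\lceil k\log(2/\eps)\rceil$ rounds, where the \emph{contraction time} $T$ does not depend on~$d$. For $k=d$, it reduces the volume from $V$ to $\eps\le V$ in $T\lceil d\log d+\log(V/\eps)\rceil$ rounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
adversary & algorithm & requires & contraction time $T$ & Theorem\\
\hline
$k$-rooted & SourceVote & identifiers, $n$, $k$ & $8(n-k)$ & \ref{thm:rooted}\\
$k$-broadcastable & any averaging & broadcasting weight $\alpha$ & $\lceil 2/\alpha\rceil$ & \ref{thm:averaging}\\
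$k$-broadcastable & MaxVolume & $k$ & $4k+2$ & \ref{thm:maxvol}\\
$k$-broadcastable & WeightMidpoint & identifiers, $n$ & $O(\log^2 n)$ & \ref{thm:midpoint}\\
\hline
\end{tabular}
\caption{Upper bounds proved in this work.}\label{tab:results}
\end{table}

The first row is our main result. For $k=d$, it lowers the coefficient of $\log(V/\eps)$ from $O(n^{d+1})$ to $8(n-d)$. Against the adversary of all $d$-rooted graphs, this coefficient is optimal within a factor of $9$, for all $n>d$, among deterministic algorithms that stay in the initial convex hull. Since $8(n-d)<8n$, the conjecture of~\cite{FN26} holds for the rate of volume contraction. An additive term that depends on $d$, but not on $\eps$, remains.

The second row gives a rate for all algorithms covered by~\cite[Theorem~13]{FN26}, and replaces the coefficient $\alpha^{-d}$ of~\cite[Theorem~6]{FN26} by $O(1/\alpha)$. This order is best possible for the class. The last two rows are variants of the midpoint algorithm. For $\eps\le1/(36k)$ and the adversary of all $k$-broadcastable graphs, MaxVolume has optimal order for each fixed $k$, and WeightMidpoint is within a factor $O(\log^2n)$ of optimal for every~$k$. For $k=1$ we do not improve the known constants.

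Sections~\ref{sec:model} and~\ref{sec:problem} define the model and the problem and state the lower bounds. Section~\ref{sec:algos} presents the algorithms, and Section~\ref{sec:analysis} analyzes them. All upper bounds use one potential: the product of the $k$ longest semi-axes of an ellipsoid that contains the outputs. We show that it shrinks whenever the weights used by the processes overlap sufficiently. Section~\ref{sec:conclusion} lists the remaining gaps.

\section{Computational Model}\label{sec:model}

We use the model of~\cite{FN26}. Throughout, $1\le k\le d$ and $n>k$; for $n\le k$ the inputs already lie in a subspace of dimension $k-1$. Logarithms without a base are natural. We write $[n]=\{1,\dots,n\}$, $\lVert\cdot\rVert$ for the Euclidean norm, $\IB$ for the closed unit ball of $\IR^d$, $e_i$ for the standard basis vectors, and $\one$ for the all-ones vector.

In round $t\ge1$, process $i\in[n]$ receives a message from each of its in-neighbors $\In_i(t)$ in a directed graph $G_t$ on $[n]$, and then changes its state deterministically. All graphs have self-loops, and message sizes are not restricted. The input of process $i$ is $x_i(0)\in\IR^d$ and its output in round $t$ is $x_i(t)$. We set $X(t)=\{x_i(t)\mid i\in[n]\}$, write $P(t)$ for the convex hull of $X(t)$, and $D$ for the diameter of $X(0)$. An algorithm is \emph{non-expanding} if $P(t)\subseteq P(t-1)$ always holds.

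\paragraph*{Message adversaries}

An \emph{oblivious message adversary} is a non-empty set $\cG$ of graphs from which each $G_t$ is chosen freely. A graph is \emph{$k$-rooted} if some set of at most $k$ processes reaches all processes by directed paths. It is \emph{$k$-broadcastable} if some set of at most $k$ processes, a \emph{broadcasting set}, reaches all processes by single edges. If $G_t$ is $k$-broadcastable, we fix such a set $M(t)$. An adversary has one of these properties if all its graphs do. We denote the adversary of all $k$-rooted graphs by $\cR_k$ and that of all $k$-broadcastable graphs by $\cB_k\subseteq\cR_k$.

\paragraph*{Source components}

A \emph{source component} is a strongly connected component that no edge enters from outside. Its smallest process is its \emph{leader}. A $k$-rooted graph has at most $k$ leaders. If no edge of $G$ enters a non-empty set $S$, then the subgraph induced by $S$ has a source component, and each of its source components is also one of~$G$.

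\section{Approximate Subspace Consensus}\label{sec:problem}

An algorithm solves \emph{$d$-to-$(k-1)$-dimensional asymptotic subspace consensus}~\cite{FN26} if every execution has an affine subspace $E$ of dimension $k-1$ such that, for all $i$, we have $\dist(x_i(t),E)\to0$ (Subspace Agreement) and $\dist(x_i(t),P(0))\to0$ (Validity).

To measure progress, we minimize the thickness of~\cite{FN26} over all subspaces. For a finite non-empty set $X\subseteq\IR^d$, let
\[
\Delta_k(X)=\min_{\Pi}\ \max_{x,y\in X}\lVert\Pi(x-y)\rVert\enspace,
\]
where $\Pi$ ranges over the orthogonal projections whose kernel has dimension $k-1$. The convex hull of $X$ is within distance $\Delta_k(X)$ of a $(k-1)$-dimensional affine subspace. For $0<\eps\le1$, an algorithm solves \emph{$(k,\eps)$-subspace consensus in $t$ rounds} if every execution satisfies:
\begin{description}
\item[(Approximate Subspace Agreement)] $\Delta_k(X(t))\le\eps D$.
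\item[(Exact Validity)] $X(t)\subseteq P(0)$.
\end{description}
For $k=1$ this is approximate consensus. If the algorithm is non-expanding, all later outputs stay within $\eps D$ of the same subspace.

One cannot ask instead for a uniform rate towards the limit subspace $E$, even for averaging with equal weights. Take $k=d=2$ and inputs $(-1,0)$, $(1,0)$, $(0,1)$. For $t$ rounds, let only the third process hear the others, so that it moves to $(0,3^{-t})$. Afterwards, let only the first two hear each other. All these graphs are $2$-broadcastable. The limit line is the vertical axis, and two outputs of round $t$ have distance $1$ from it.

\subsection{Lower bounds on the convergence time}

The following bounds hold for all deterministic algorithms with (Exact Validity), including full-information ones. They apply the classical trisection argument for approximate consensus (see~\cite{FNS21}) to a path and to disjoint pairs of processes. The proof is in Appendix~\ref{app:lower}. We write $\vol_k$ for $k$-dimensional volume and $\vol=\vol_d$.

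\begin{theorem}\label{thm:lower}
Let $t\ge0$ and $\cG\in\{\cR_k,\cB_k\}$. Every algorithm with $X(t)\subseteq P(0)$ in all executions in $\cG$ has an execution in which $P(0)$ is a regular $k$-dimensional simplex and
\begin{align*}
\frac{\vol_k(P(t))}{\vol_k(P(0))}&\ge 3^{-\lceil t/(n-k)\rceil}\,, &
\frac{\Delta_k(X(t))}{D}&\ge\frac{3^{-\lceil t/(n-k)\rceil}}{2\sqrt k} &&\text{if }\cG=\cR_k\,,\\
\frac{\vol_k(P(t))}{\vol_k(P(0))}&\ge 3^{-t}\,, &
\frac{\Delta_k(X(t))}{D}&\ge\frac{3^{-\lceil 2t/k\rceil}}{2\sqrt k} &&\text{if }\cG=\cB_k\,.
\end{align*}
\end{theorem}

\section{Algorithms}\label{sec:algos}

An \emph{averaging algorithm} stores and sends only its current vector and sets $x_i(t)=\sum_j w_{ij}(t)x_j(t-1)$. The weights are non-negative, sum to $1$, and vanish outside $\In_i(t)$. Following~\cite{FN26}, it has \emph{minimum broadcasting weight} $\alpha$ if $\sum_{j\in M(t)}w_{ij}(t)\ge\alpha$ for all $i$ and~$t$. Averaging algorithms are non-expanding, and so are the three algorithms below. Ties are broken by any fixed rule.

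\paragraph*{SourceVote}

Algorithm~\ref{alg:vote} works in phases of $L=2(n-k)$ rounds, which we number $1,\dots,L$. At the end of a phase, a process traces its causal past backwards and casts one vote per round. If the past grows in that round, it votes for a newly found process. Otherwise it sees a whole source component and votes for its leader.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $y_i\gets x_i$
\STATE for $L$ rounds, keep the output, record the in-neighbors, and relay everything known about the phase
\STATE $S_L\gets\{i\}$ and $v_0\gets i$
\FOR{$\tau=L,L-1,\dots,1$}
\STATE $S_{\tau-1}\gets\bigcup_{j\in S_\tau}\In_j(\tau)$
\IF{$S_{\tau-1}\ne S_\tau$}
\STATE $v_\tau\gets\min(S_{\tau-1}\setminus S_\tau)$
\ELSE
\STATE $v_\tau\gets$ the leader of a source component of the subgraph of $G_\tau$ induced by $S_\tau$
\ENDIF
\ENDFOR
\STATE $x_i\gets\frac1{L+1}\sum_{\tau=0}^{L}y_{v_\tau}$
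\end{algorithmic}
\caption{One phase of SourceVote for process $i$}\label{alg:vote}
\end{algorithm}

The set $S_\tau$ consists of the processes whose state after round $\tau$ reaches $i$ by the end of the phase. Hence $i$ knows $\In_j(\tau)$ for all $j\in S_\tau$ and $y_j$ for all $j\in S_0$, so it can carry out every step. Reconstructing past graphs to detect source components is a technique of Biely et al.~\cite{BRSSW18}. The fact that a causal past grows unless it contains a root is also used in~\cite{EHS23}.

\paragraph*{MaxVolume}

This is an averaging algorithm. Let $S$ be the set of vectors received in the current round, and let $\ell$ be the minimum of $k$ and the affine dimension of~$S$. For a symmetric matrix $\Sigma$, let $s_\ell(\Sigma)$ be the $\ell$th elementary symmetric polynomial of its eigenvalues, with $s_0=1$. The process chooses a probability distribution on $S$ whose covariance matrix maximizes $s_\ell$, and outputs the mean of this distribution.

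For $k=1$ the output is the center of the smallest ball around $S$, which is Melnyk's BallMidpoint rule~\cite{Mel26}. Objectives built from elementary symmetric polynomials are known in experimental design~\cite{MS17}.

\paragraph*{WeightMidpoint}

This algorithm works in phases of $L=\lceil800\log^2n\rceil$ rounds; we have not optimized the constant. Besides $x_i$, process $i$ holds a probability vector $p_i\in\IR^n$, which it resets to $e_i$ at the start of each phase. Let $h(p,p')=\lVert\sqrt p-\sqrt{p'}\rVert$ be the Hellinger distance, with square roots taken entrywise. In each round, process $i$ sends $(x_i,p_i)$, chooses as its \emph{partner} an in-neighbor $j$ that maximizes $h(p_i,p_j)$, and sets
\[
x_i\gets\tfrac12(x_i+x_j)\,,\qquad p_i\gets\tfrac12(p_i+p_j)\enspace.
\]
This is the ApproachExtreme rule of~\cite{FN18}, except that distances are measured between weight vectors. The algorithm does not use~$k$.

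\section{Analysis}\label{sec:analysis}

For a $d\times d$ matrix $A$, let $\pi_k(A)$ be the product of its $k$ largest singular values. This is the operator norm of the $k$th exterior power of $A$, so
\begin{equation}\label{eq:submult}
\pi_k(AA')\le\pi_k(A)\,\pi_k(A')\enspace.
\end{equation}
For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

\subsection{Enclosing Ellipsoids}

\begin{definition}[Potential and contraction time]
For a finite non-empty set $X\subseteq\IR^d$, let
\[
\Phi(X)=\inf\{\pi_k(A)\mid X\subseteq z+A\IB,\ z\in\IR^d,\ A\in\IR^{d\times d}\}\enspace.
\]
An algorithm has \emph{contraction time} $T$ in an adversary if it is non-expanding and every execution satisfies $\Phi(X(jT))\le e^{-j}\Phi(X(0))$ for all integers $j\ge0$.
\end{definition}

The potential controls both thickness and volume.

\begin{lemma}\label{lem:potential}
Consider an execution of a non-expanding algorithm.
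\begin{enumerate}
\item If $\Phi(X(t))\le e^{-g}\Phi(X(0))$, then $\Delta_k(X(t))\le2e^{-g/k}D$. If moreover $k=d$, then $\vol(P(t))\le d^de^{-g}\vol(P(0))$.
\item If $\Phi(X(t))\to0$, then (Subspace Agreement) and (Validity) hold.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\subseteq z+A\IB$. The projection whose kernel is spanned by the first $k-1$ left singular vectors of $A$ shows that $\Delta_k(X)$ is at most twice the $k$th singular value. Thus $\Delta_k(X)\le2\Phi(X)^{1/k}$. Since $X(0)$ lies in a ball of radius $D$, we have $\Phi(X(0))\le D^k$, and the bound on the thickness follows.

For $k=d$, the number $\vol(\IB)\Phi(X(t))$ is the infimum of the volumes of the possibly degenerate ellipsoids containing $P(t)$. By John's theorem~\cite{John48}, every convex body lies in an ellipsoid that fits inside the body when shrunk by the factor $d$ about its center. Hence $\vol(P(t))\le\vol(\IB)\Phi(X(t))\le d^d\vol(P(t))$, where all terms vanish if $P(t)$ has empty interior. This gives the bound on the volume.

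For the second claim, let $P^*=\bigcap_tP(t)$. Every finite non-empty $Y\subseteq P^*$ has $\Delta_k(Y)\le\Delta_k(X(t))\to0$. So $P^*$ contains no $k+1$ affinely independent points, and it lies in an affine subspace of dimension $k-1$. Each sequence of outputs stays in the compact set $P(0)$ and has all its accumulation points in~$P^*$.
\end{proof}

In particular, an algorithm with contraction time $T$ solves asymptotic subspace consensus, and it solves $(k,\eps)$-subspace consensus in $T\lceil k\log(2/\eps)\rceil$ rounds. We next bound the decrease of $\Phi$ in terms of the weights alone.

\begin{definition}[Overlap]
The \emph{overlap} of a row-stochastic $n\times n$ matrix $W$ is
\[
\gamma_k(W)=\max_{q\in[0,1]^n}\Big((k+1)\min_{i}\sum_j\min\{W_{ij},q_j\}-\sum_jq_j\Big)\enspace.
\]
\end{definition}

This quantity has a counterpart in coding theory: $1-\gamma_k(W)/(k+1)$ is the value of Matthews' linear program~\cite{Mat12} for sending $k+1$ messages over the channel~$W$. We do not need this fact. For $k=1$, the next lemma is akin to known bounds on Dobrushin's coefficient by column minima or column maxima; see~\cite{DSK18,MS23}.

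\begin{lemma}[Contraction by overlap]\label{lem:overlap}
Let $W$ be row-stochastic, let $x_1,\dots,x_n\in\IR^d$, and let $x_i'=\sum_jW_{ij}x_j$. Then
\[
\Phi(\{x_1',\dots,x_n'\})\le e^{-\gamma_k(W)/2}\,\Phi(\{x_1,\dots,x_n\})\enspace.
\]
\end{lemma}
\begin{proof}
Let $q$ attain $\gamma=\gamma_k(W)$. Set $\beta=\min_i\sum_j\min\{W_{ij},q_j\}$ and $N=\sum_jq_j$, so that $\gamma=(k+1)\beta-N$ and $\beta\le\min\{1,N\}$. If $\beta=0$, then $\gamma\le0$ and the claim holds because ellipsoids are convex. So assume $\beta>0$, and choose numbers $0\le U_{ij}\le\min\{W_{ij},q_j\}$ with $\sum_jU_{ij}=\beta$ for all~$i$.

Let $z+A\IB$ contain all $x_j$, say $x_j=z+Ay_j$ with $y_j\in\IB$. Then $x_i'=z+Ay_i'$ for $y_i'=\sum_jW_{ij}y_j$. Define
\[
c=\frac\beta N\sum_jq_jy_j\,,\qquad C=\Big(1-\frac\beta N\Big)\sum_jq_jy_jy_j^\top\,,\qquad R=C+(1-\beta)I\enspace.
\]
We claim that all $y_i'$ lie in $c+R^{1/2}\IB$. Write
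\[
y_i'-c=\sum_j\Big(U_{ij}-\frac{\beta q_j}N\Big)y_j+\sum_j(W_{ij}-U_{ij})y_j\enspace.
\]
The second sum has norm at most $1-\beta$. In the first sum, the terms with $q_j=0$ vanish, and $U_{ij}\le q_j$ gives
\[
\sum_{j:\,q_j>0}\frac{(U_{ij}-\beta q_j/N)^2}{q_j}=\sum_{j:\,q_j>0}\frac{U_{ij}^2}{q_j}-\frac{\beta^2}N\le\beta\Big(1-\frac\beta N\Big)\enspace.
\]
For every $u\in\IR^d$, two applications of the Cauchy--Schwarz inequality now yield
\[
\langle u,y_i'-c\rangle\le\sqrt\beta\,\sqrt{u^\top Cu}+\sqrt{1-\beta}\,\sqrt{(1-\beta)\lVert u\rVert^2}\le\sqrt{u^\top Ru}\enspace.
\]
The right-hand side is the support function of $R^{1/2}\IB$, which proves the claim.

The $k$ largest eigenvalues of $R$ sum to at most $\tr C+k(1-\beta)\le N-\beta+k(1-\beta)=k-\gamma$. By the inequality of arithmetic and geometric means, $\pi_k(R)\le(1-\gamma/k)^k\le e^{-\gamma}$. All $x_i'$ lie in $z+Ac+AR^{1/2}\IB$, and \eqref{eq:submult} gives $\pi_k(AR^{1/2})\le e^{-\gamma/2}\pi_k(A)$.
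\end{proof}

\subsection{Convergence in Rooted Adversaries}

We can now show our main result.

\begin{theorem}\label{thm:rooted}
Let $1\le k\le d$ and $n>k$. In every $k$-rooted oblivious message adversary, SourceVote has contraction time $8(n-k)$. It thus solves $d$-to-$(k-1)$-dimensional asymptotic subspace consensus, and for $0<\eps\le1$,
\[
\Delta_k(X(t))\le\eps D\qquad\text{whenever}\qquad t\ge8(n-k)\big\lceil k\log(2/\eps)\big\rceil\enspace.
\]
If $k=d$, then $\vol(P(t))\le d^d\,e^{-\lfloor t/(8(n-d))\rfloor}\vol(P(0))$ for all~$t$.
\end{theorem}

The reason is that the weights of all processes are bounded by one common vector whose total mass is only slightly larger than~$k$.

\begin{lemma}\label{lem:votes}
Consider a phase of SourceVote with $k$-rooted graphs. Let $W_{ij}$ be the fraction of the votes $v_0,\dots,v_L$ of process $i$ that go to~$j$. Then $\gamma_k(W)\ge1/2$.
\end{lemma}
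\begin{proof}
Let $a_j\le L$ be the number of rounds $\tau$ of the phase in which $j$ is a leader of $G_\tau$. Then $\sum_ja_j\le kL$.

Fix a process $i$. Because of the self-loops, its sets satisfy $S_L\subseteq\dots\subseteq S_0$. Hence $v_0$ and the votes $v_\tau$ with $S_{\tau-1}\ne S_\tau$ are pairwise distinct. If $S_{\tau-1}=S_\tau$, then no edge of $G_\tau$ enters $S_\tau$, so $v_\tau$ is a leader of $G_\tau$. Therefore
\[
W_{ij}\le q_j:=\frac{1+a_j}{L+1}\le1\qquad\text{for all $i$ and $j$.}
\]
With $L=2(n-k)$, we obtain
\[
\gamma_k(W)\ge k+1-\sum_jq_j\ge k+1-\frac{n+kL}{L+1}=1-\frac{n-k}{L+1}\ge\frac12\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rooted}]
By Lemmas~\ref{lem:overlap} and~\ref{lem:votes}, each phase multiplies $\Phi$ by at most $e^{-1/4}$. Four phases take $8(n-k)$ rounds. The remaining claims follow from Lemma~\ref{lem:potential}.
\end{proof}

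\subsection{Convergence of Averaging Algorithms}

The same lemma gives a rate for arbitrary averaging algorithms. The broadcasting weight may vary over time, and it may vanish in some rounds.

\begin{theorem}\label{thm:averaging}
Consider an execution of an averaging algorithm. Suppose that each round $\tau$ has a set $M(\tau)$ of at most $k$ processes and a number $\alpha_\tau\ge0$ with $\sum_{j\in M(\tau)}w_{ij}(\tau)\ge\alpha_\tau$ for all~$i$. With $g(t)=\frac12\sum_{\tau=1}^t\alpha_\tau$, we have
\[
\Delta_k(X(t))\le2e^{-g(t)/k}D\qquad\text{and, if $k=d$,}\qquad\vol(P(t))\le d^de^{-g(t)}\vol(P(0))\enspace.
\]
If $\sum_\tau\alpha_\tau=\infty$, then (Subspace Agreement) and (Validity) hold. In a $k$-broadcastable adversary, minimum broadcasting weight $\alpha>0$ implies contraction time $\lceil2/\alpha\rceil$.
\end{theorem}
\begin{proof}
Let $W=(w_{ij}(\tau))$. Set $q_j=\alpha_\tau$ for $j\in M(\tau)$ and $q_j=0$ otherwise. Then $\sum_j\min\{W_{ij},q_j\}\ge\min\{\sum_{j\in M(\tau)}W_{ij},\alpha_\tau\}=\alpha_\tau$ for all~$i$. Hence $\gamma_k(W)\ge(k+1)\alpha_\tau-k\alpha_\tau=\alpha_\tau$. Lemma~\ref{lem:overlap} gives $\Phi(X(t))\le e^{-g(t)}\Phi(X(0))$, and Lemma~\ref{lem:potential} applies.
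\end{proof}

For a constant weight $\alpha\le1/2$, the exponents are optimal up to a factor of~$4$. Let processes $1,\dots,k$ start at $e_1,\dots,e_k$ and all others at~$0$. In round $t$, only process $n$ sends to others: it reaches $k+1,\dots,n$ and the process $i\in[k]$ with $i\equiv t\pmod k$. Each receiver gives weight $\alpha$ to process $n$ and $1-\alpha$ to itself. With $M(t)=\{n\}\cup([k]\setminus\{i\})$, the minimum broadcasting weight is~$\alpha$. Whenever $k$ divides $t$, we have $X(t)=(1-\alpha)^{t/k}X(0)$, and $(1-\alpha)^{t/k}\ge e^{-2\alpha t/k}$.

\subsection{Convergence Independent of the Number of Processes}

Equal weights only guarantee $\alpha=1/n$. MaxVolume avoids this dependency on~$n$.

\begin{theorem}\label{thm:maxvol}
In every $k$-broadcastable oblivious message adversary, MaxVolume has contraction time $4k+2$.
\end{theorem}

We first bound the offset of any received vector from the new output in terms of the chosen covariance matrix. The lemma is an optimality condition in the style of Kiefer and Wolfowitz~\cite{KW60}; related inequalities appear in the work of Indyk et al.\ on spectral spanners~\cite{IMOR18}. It is proved in Appendix~\ref{app:design}.

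\begin{lemma}\label{lem:design}
Let $c$ and $\Sigma$ be the mean and the covariance matrix of the distribution that MaxVolume chooses on~$S$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\theta=\sum_{j\ge k}\lambda_j$. Then $(m-c)(m-c)^\top\preceq k(\Sigma+\theta I)$ for all $m\in S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:maxvol}]
Let $X(t-1)\subseteq z+A\IB$. Replacing $A$ by $(AA^\top)^{1/2}$ does not change the ellipsoid. Raising all eigenvalues below the $k$th to the value of the $k$th enlarges the ellipsoid and preserves $\pi_k$. Adding a small multiple of $I$ enlarges it and changes $\pi_k$ arbitrarily little. We may thus assume that $A$ is symmetric with eigenvalues $a_1\ge\dots\ge a_k=\dots=a_d>0$. Write $\hat x=A^{-1}(x-z)$.

Fix a process. Let $S$, $c$, $\Sigma$, and $\theta$ be as in Lemma~\ref{lem:design}, and let $m\in S$ be a vector received from $M(t)$. Set $\sigma^2=\tr(A^{-2}\Sigma)$. The mean of $\lVert\hat x\rVert^2$ under the chosen distribution is $\lVert\hat c\rVert^2+\sigma^2$, so this number is at most~$1$.

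The trace of $\Sigma$ compressed to any subspace of dimension $d-k+1$ is at least $\theta$, the sum of its $d-k+1$ smallest eigenvalues. On one such subspace $A$ acts as multiplication by $a_k$, and so $\sigma^2\ge\theta/a_k^2$. By Lemma~\ref{lem:design},
\[
\lVert\hat m-\hat c\rVert^2\le k\,\lVert A^{-1}(\Sigma+\theta I)A^{-1}\rVert_{\mathrm{op}}\le k(\sigma^2+\theta/a_k^2)\le2k\sigma^2\enspace.
\]

Let $F$ be a $(k-1)$-dimensional affine subspace that contains $\hat x_j(t-1)$ for all $j\in M(t)$. We have shown that every new output $c$ satisfies $f(\hat c)\le1$, where
\[
f(y)=\lVert y\rVert^2+\frac1{2k}\dist(y,F)^2\enspace.
\]
We now complete the square, as Melnyk~\cite{Mel26} does for $k=1$. Let $\Pi$ be the orthogonal projection whose kernel is the direction space of $F$, let $Q=I+\Pi/(2k)$, and let $y_0$ minimize~$f$. Then $f(y)=f(y_0)+(y-y_0)^\top Q(y-y_0)$ with $f(y_0)\ge0$. Hence $X(t)\subseteq z+Ay_0+AQ^{-1/2}\IB$. Since
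\[
\pi_k(Q^{-1/2})=\Big(1+\frac1{2k}\Big)^{-1/2}\le e^{-1/(4k+2)}\enspace,
\]
inequality~\eqref{eq:submult} gives $\Phi(X(t))\le e^{-1/(4k+2)}\Phi(X(t-1))$.
\end{proof}

\subsection{Near-optimal Convergence in Broadcastable Adversaries}

The contraction time of MaxVolume grows with~$k$. That of WeightMidpoint does not.

\begin{theorem}\label{thm:midpoint}
For every $k\le d$ with $k<n$, and in every $k$-broadcastable oblivious message adversary, WeightMidpoint has contraction time $8\lceil800\log^2n\rceil$.
\end{theorem}

The proof follows a random path backwards through a phase and tracks how much its position reveals about its origin. The broadcasting sets force this information down to about $\log k$. If the overlap were small, the information would decrease in every round and yet end near $\log(k+1)$, which is impossible in a long phase.

We use the entropy $H$, the divergence $\KL$, and the mutual information, with the following standard facts (see, e.g.,~\cite{CT06}). The divergence does not increase when both distributions pass through the same randomized map. The mutual information of $Z$ and $Z'$ is at most the expected divergence of the law of $Z'$ given $Z$ from any fixed distribution. Finally, $\KL(p\,\|\,p')\ge h(p,p')^2$, which follows from $\log x\le2(\sqrt x-1)$.

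\begin{lemma}\label{lem:entropy}
Consider a phase of WeightMidpoint with $k$-broadcastable graphs. Let $p_i(t)$ be the value of $p_i$ after $t$ rounds of the phase, and let $W$ have rows $p_1(L),\dots,p_n(L)$. Then $\gamma_k(W)\ge1/4$.
\end{lemma}
\begin{proof}
Set $r=k+1$, so that $2\le r\le n$. For a distribution $\mu$ on $[n]$, let
\[
F(q,\mu)=r\sum_{i,j}\mu_i\min\{W_{ij},q_j\}-\sum_jq_j\enspace.
\]
This function is continuous, concave in $q$, and affine in~$\mu$. By the minimax theorem, some $\mu$ satisfies $\gamma_k(W)=\max_qF(q,\mu)$.

For each $j$, let $q_j$ be an upper $(1/r)$-quantile of column $j$ under~$\mu$. That is, there are $\varphi(i,j)\in[0,1]$, equal to $1$ if $W_{ij}>q_j$ and to $0$ if $W_{ij}<q_j$, such that
\begin{equation}\label{eq:test}
\sum_i\mu_i\,\varphi(i,j)=1/r\qquad\text{for all }j\enspace.
\end{equation}
Then $\min\{W_{ij},q_j\}=W_{ij}(1-\varphi(i,j))+q_j\varphi(i,j)$. Thus $\gamma_k(W)\ge F(q,\mu)=r\delta$, where $\delta=\sum_{i,j}\mu_iW_{ij}(1-\varphi(i,j))$. Assume for a contradiction that $\delta\le1/(4r)$.

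Draw $Z_L$ from~$\mu$. For $t=L,\dots,1$, let $Z_{t-1}$ be either $Z_t$ or its partner in round $t$, according to an independent fair coin. Given $Z_L,\dots,Z_t$, the law of $Z_0$ is $c_t=p_{Z_t}(t)$. The mutual information of $Z_t$ and $Z_0$ is therefore $J_t=H(Z_0)-\IE H(c_t)$. For $t\ge1$, let $m_t=p_j(t-1)$ for the smallest $j\in M(t)\cap\In_{Z_t}(t)$, and set $\eta_t=\IE\,h(c_t,m_t)^2$.

\medskip\noindent\emph{Loss of information in one round.}
Let $p$ and $p'$ be the vectors of process $Z_t$ and of its partner before round $t$, so that $c_t=(p+p')/2$. Then
\[
J_{t-1}-J_t=\tfrac12\IE\big[\KL(p\,\|\,c_t)+\KL(p'\,\|\,c_t)\big]\ge\tfrac12\IE\big[h(p,c_t)^2+h(p',c_t)^2\big]\enspace.
\]
The choice of the partner gives $h(p,m_t)\le h(p,p')$. By the triangle inequality, $h(c_t,m_t)\le2h(p,c_t)+h(p',c_t)$. With the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:loss}
\eta_t\le10\,(J_{t-1}-J_t)\enspace.
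\end{equation}

\medskip\noindent\emph{Upper bound on the information.}
We use the usual comparison of divergence and Hellinger distance after smoothing. Let $\xi=n^{-4}$. For $a,b\in[0,1]$,
\begin{equation}\label{eq:scalar}
a\log\frac a{b+\xi}\le a-b+16\big(\sqrt a-\sqrt b\big)^2\log n\enspace.
\end{equation}
This is trivial for $a=b=0$. If $a\le4b$ and $b>0$, the left-hand side is at most $a(a-b)/b=a-b+(a-b)^2/b\le a-b+9(\sqrt a-\sqrt b)^2$, and $9\le16\log2$. If $a>4b$, it is at most $4a\log n$, and $a\le4(\sqrt a-\sqrt b)^2$.

Let $\bar p$ be the average of the distributions $(p_j(t-1)+\xi\one)/(1+n\xi)$ over $j\in M(t)$. Entrywise, $\bar p\ge(m_t+\xi\one)/(k(1+n\xi))$. We sum~\eqref{eq:scalar} over the entries of $c_t$ and $m_t$. The terms $a-b$ cancel, and so
\begin{equation}\label{eq:upper}
J_t\le\IE\KL(c_t\,\|\,\bar p)\le\log k+n^{-3}+16\,\eta_t\log n\enspace.
\end{equation}

\medskip\noindent\emph{Distance to the broadcasting set.}
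For a random vector $f\in\IR^n$, define a seminorm by $|f|_\varphi^2=\IE\sum_j(1-\varphi(Z_L,j))f_j^2$. We have $|\sqrt{c_t}|_\varphi^2=\IE[1-\varphi(Z_L,Z_0)]=\delta$. The vector $m_t$ is entrywise at most the deterministic vector $\sum_{j\in M(t)}p_j(t-1)$, whose entries sum to at most~$k$. So~\eqref{eq:test} gives $|\sqrt{m_t}|_\varphi^2\ge1-k/r=1/r$. By the triangle inequality,
\begin{equation}\label{eq:far}
\eta_t\ge|\sqrt{m_t}-\sqrt{c_t}|_\varphi^2\ge\big(\sqrt{1/r}-\sqrt\delta\big)^2\ge\frac1{4r}\enspace.
\end{equation}

\medskip\noindent\emph{Lower bound on the information.}
As in Fano's inequality, consider the test that accepts a pair $(i,j)$ with probability $\varphi(i,j)$. It accepts with probability $1-\delta$ under the law of $(Z_L,Z_0)$. By~\eqref{eq:test}, it accepts with probability $1/r$ under the product of the marginals. Hence
\begin{equation}\label{eq:lower}
J_L\ge(1-\delta)\log\big((1-\delta)r\big)+\delta\log\delta\ge\log r-\delta\log\frac{er}\delta\ge\log r-\frac{3\log n}{2r}\enspace.
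\end{equation}
The last step uses that $\delta\log(er/\delta)$ increases on $[0,1/(4r)]$ and that $4er^2\le n^6$.

\medskip\noindent\emph{Combining the bounds.}
Let $u_t=J_t-\log k-n^{-3}$. By~\eqref{eq:loss} and~\eqref{eq:upper}, we have $u_t\le160(u_{t-1}-u_t)\log n$. Since $u_0\le\log n$, induction gives
\[
u_t\le\Big(1-\frac1{1+160\log n}\Big)^t\log n\le e^{-t/(162\log n)}\log n\enspace.
\]
For $t_0=\lceil648\log^2n\rceil$, this yields $J_{t_0}\le\log k+2n^{-3}\le\log k+1/r\le\log r$. By~\eqref{eq:loss} and~\eqref{eq:far}, each further round lowers $J_t$ by at least $1/(40r)$. With~\eqref{eq:lower}, we conclude that $L-t_0\le60\log n$. But $L-t_0\ge152\log^2n-1>60\log n$ for all $n\ge2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:midpoint}]
The vectors $x_i$ and $p_i$ are updated with the same weights. A phase therefore multiplies the outputs by the matrix $W$ of Lemma~\ref{lem:entropy}. By Lemma~\ref{lem:overlap}, it multiplies $\Phi$ by at most $e^{-1/8}$.
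\end{proof}

We finally put the upper and lower bounds together. The \emph{volume contraction rate} of an algorithm is $\limsup_{t\to\infty}\sup\big(\vol(P(t))/\vol(P(0))\big)^{1/t}$, where the supremum is over all executions with $\vol(P(0))>0$.

\begin{corollary}[Speed of Subspace Consensus]\label{cor:final}
Let $1\le k\le d$ and $n>k$.
\begin{enumerate}
\item For $k=d$, the infimum of the volume contraction rates in $\cR_d$, over all deterministic algorithms whose outputs stay in $P(0)$, lies between $3^{-1/(n-d)}$ and $e^{-1/(8(n-d))}$.
\item Let $0<\eps\le1/(36k)$, and let $t^*(\cG)$ be the least number of rounds in which $(k,\eps)$-subspace consensus is solvable in $\cG$. With absolute implied constants,
\begin{align*}
\frac n6\log_3\frac1\eps&\le t^*(\cR_k)=O\Big(k(n-k)\log\frac1\eps\Big)\enspace,\\
\frac k4\log_3\frac1\eps&\le t^*(\cB_k)=O\Big(k\min\{k,\,n-k,\,\log^2n\}\log\frac1\eps\Big)\enspace.
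\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:rooted}, \ref{thm:maxvol}, and~\ref{thm:midpoint} with Lemma~\ref{lem:potential}. The lower bound in the first part is immediate from Theorem~\ref{thm:lower}.

For the second part, note that $2\sqrt k\,\eps\le\sqrt\eps/3$. So $3^{-b}/(2\sqrt k)\le\eps$ implies $b-1\ge\frac12\log_3(1/\eps)$. Theorem~\ref{thm:lower} thus gives $t^*(\cR_k)\ge\frac{n-k}2\log_3(1/\eps)$ and $t^*(\cR_k)\ge t^*(\cB_k)\ge\frac k4\log_3(1/\eps)$. Finally, $\max\{(n-k)/2,\,k/4\}\ge n/6$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that whenever asymptotic subspace consensus is solvable in an oblivious message adversary, it is solvable with a thickness that decays exponentially, on a time scale that is at most quadratic in $n$ and independent of~$d$. For the volume, which is the measure used in~\cite{FN26}, we determined the optimal exponent in $\cR_d$ up to a constant factor.

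For the thickness, our bounds match up to constants when $k$ or $n-k$ is bounded. In general they differ by a factor of order $\min\{k,n-k\}$ in $\cR_k$, and of order $\min\{k,n-k,\log^2n\}$ in $\cB_k$. An algorithm with constant contraction time in $\cB_k$ would close the second gap. We also do not know how far the factor $d^d$ in the volume bounds can be reduced.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an algorithm as in the theorem. Suppose that a non-empty set of processes receives no message from outside during rounds $1,\dots,t$. Then its outputs in round $t$ lie in the convex hull of its own inputs. Indeed, these outputs do not change if we replace all other inputs by the input of one member of the set.

For $m\ge2$, let $G^0$ be the bidirectional path on processes $1,\dots,m$. Obtain $G^-$ by deleting the edge $(2,1)$, and $G^+$ by deleting the edge $(m-1,m)$. All three graphs are $1$-rooted. Fix $b$ disjoint intervals of rounds in $[t]$, called \emph{blocks}, each of length at most $m-1$. A \emph{pattern} assigns one of the three graphs to each block, to be used in all its rounds. Outside the blocks, each of the $m$ processes hears only itself. None of them ever hears a process outside the path.

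\begin{lemma}\label{lem:chain}
Let process $1$ start with $v$ and processes $2,\dots,m$ with~$v'$. If every pattern occurs in some execution in $\cG$, then some pattern gives $\lVert x_1(t)-x_m(t)\rVert\ge3^{-b}\lVert v-v'\rVert$.
\end{lemma}
\begin{proof}
By induction on $j$, we list patterns $C_1,\dots,C_{3^j}$ for the first $j$ blocks with two properties. First, $C_1$ uses only $G^-$ and $C_{3^j}$ uses only~$G^+$. Second, $C_l$ and $C_{l+1}$ lead to the same state of process $m$ if $l$ is odd, and of process $1$ if $l$ is even. For $j=0$, take the empty pattern.

For the inductive step, replace $C_l$ by its extensions with $G^-,G^0,G^+$, in this order if $l$ is odd and in the reverse order if $l$ is even. The graphs $G^-$ and $G^0$ differ only in the in-neighbors of process~$1$. After $s$ rounds of the block, this affects at most the processes $1,\dots,s$, so it does not affect process~$m$. Symmetrically, process $1$ cannot distinguish $G^0$ from~$G^+$. For odd $l$, the last extension of $C_l$ and the first extension of $C_{l+1}$ both use $G^+$. In this graph process $m$ hears only itself, so its states remain equal. For even $l$, the same holds for $G^-$ and process~$1$. Rounds outside the blocks preserve equal states. The new list thus has both properties.

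In the final list, the first pattern has $x_1(t)=v$ and the last has $x_m(t)=v'$. The $3^b$ segments between $x_1(t)$ and $x_m(t)$ therefore form a polygonal path from $v$ to~$v'$. One of them has length at least $3^{-b}\lVert v-v'\rVert$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify a $k$-dimensional affine subspace of $\IR^d$ isometrically with the affine hull of $e_1,\dots,e_{k+1}\in\IR^{k+1}$. The set of inputs will consist of these $k+1$ points, so $D=\sqrt2$.

\medskip\noindent\emph{Rooted graphs.}
Form a path on $m=n-k+1$ processes with $v=e_1$ and $v'=e_2$. Isolate the other $k-1$ processes and give them the inputs $e_3,\dots,e_{k+1}$. Partition $[t]$ into $b=\lceil t/(n-k)\rceil$ blocks. Every pattern gives $k$-rooted graphs, and we take the one from Lemma~\ref{lem:chain}. Let $Y$ be the matrix whose rows are the outputs in round $t$ of the two ends of the path and of the isolated processes.

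\medskip\noindent\emph{Broadcastable graphs.}
Give process $i\le k+1$ the input $e_i$. Group these processes into $\lceil k/2\rceil$ consecutive pairs, leaving one process isolated if $k$ is even. All remaining processes start with $e_1$, hear all of $[k+1]$, and are heard by no other process. Activate one pair per round in cyclic order. For each pair, apply Lemma~\ref{lem:chain} with $m=2$, taking its active rounds as blocks. The pairs do not influence each other, so their patterns can be combined. Every resulting graph is $k$-broadcastable: remove from $[k+1]$ one member of the active pair that hears the other. Each pair has at most $b=\lceil2t/k\rceil$ blocks, and there are $t$ blocks in total. Let the rows of $Y$ be the outputs in round $t$ of processes $1,\dots,k+1$.

\medskip\noindent\emph{Volume.}
In both cases $Y$ is stochastic and block diagonal, with diagonal blocks of size $1$ or~$2$. A diagonal block with rows $(1-s,s)$ and $(1-s',s')$ has determinant $s'-s$. Its absolute value is the distance of the two outputs divided by that of the two inputs. By Lemma~\ref{lem:chain}, we thus have $|\det Y|\ge3^{-b}$ in the first case and $|\det Y|\ge3^{-t}$ in the second. The volume bounds follow from $\vol_k(P(t))\ge|\det Y|\vol_k(P(0))$.

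\medskip\noindent\emph{Thickness.}
In both cases each diagonal block has a determinant of absolute value at least $3^{-b}$. So $Y^{-1}$ has absolute row sums at most $2\cdot3^b$. Let $\Pi$ attain $w=\Delta_k(X(t))$. The direction space of the simplex has dimension $k$, so it contains a unit vector $u$ orthogonal to the kernel of~$\Pi$. The entries of $Yu$ are inner products of $u$ with outputs, and hence differ by at most~$w$. Thus $\lVert Yu-c\one\rVert_\infty\le w/2$ for some $c\in\IR$. Since $u\perp\one$ and $Y\one=\one$,
\[
1\le\lVert u-c\one\rVert\le\sqrt{k+1}\,\lVert Y^{-1}(Yu-c\one)\rVert_\infty\le\sqrt{k+1}\cdot3^b\,w\enspace.
\]
Therefore $w/D\ge3^{-b}/\sqrt{2(k+1)}\ge3^{-b}/(2\sqrt k)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Let $v=m-c$. If $\ell=0$, then $v=0$. Otherwise $s_\ell(\Sigma)>0$, because the uniform distribution on $S$ has a covariance matrix of rank at least~$\ell$. We work in an orthonormal eigenbasis of $\Sigma$. Write $s_\ell^{(j)}$ for the $\ell$th elementary symmetric polynomial of the eigenvalues with $\lambda_j$ omitted.

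Mixing the chosen distribution with weight $\zeta\in[0,1]$ on the point $m$ gives the covariance matrix $(1-\zeta)\Sigma+\zeta(1-\zeta)vv^\top$. By maximality, the derivative of $s_\ell$ along this curve at $\zeta=0$ is not positive. As $s_\ell$ is the sum of the principal minors of order $\ell$, this means
\begin{equation}\label{eq:kkt}
\sum_jv_j^2\,s_{\ell-1}^{(j)}\le\ell\,s_\ell(\Sigma)\enspace.
\end{equation}

We claim that $s_\ell^{(j)}\le\theta\,s_{\ell-1}^{(j)}$ whenever $v_j\ne0$. For $\ell=k$, we argue as in the analysis of volume sampling~\cite{DRVW06}. The largest index in a monomial of $s_k^{(j)}$ is at least $k$, and splitting off the corresponding factor leaves a monomial of $s_{k-1}^{(j)}$. For $\ell<k$, the matrix $\Sigma$ has rank exactly $\ell$, and its range is the direction space of $S$, which contains~$v$. So $v_j\ne0$ implies $j\le\ell$, and then $s_\ell^{(j)}=0$.

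Whenever $v_j\ne0$, we thus have $0<s_\ell(\Sigma)=\lambda_js_{\ell-1}^{(j)}+s_\ell^{(j)}\le(\lambda_j+\theta)\,s_{\ell-1}^{(j)}$. Inserting this into~\eqref{eq:kkt} gives
\[
\sum_{j:\,v_j\ne0}\frac{v_j^2}{\lambda_j+\theta}\le\ell\le k\enspace.
\]
By the Cauchy--Schwarz inequality, $\langle u,v\rangle^2\le k\,u^\top(\Sigma+\theta I)u$ for all $u\in\IR^d$. \qed

\end{document}
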